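# The Running Time of Bayesian Ultrahigh-Dimensional Screening via MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the single-site spike-and-slab Gibbs sampler, started from the null model, takes to find the true model in sparse linear regression. The design is Gaussian, the error variance is unknown, and the nonzero coefficients have a general profile of magnitudes. The sample size $n$ is of order $s_n\log p$, where $s_n$ of the $p$ covariates are active. The number of sweeps $\tau$ satisfies $n^{-1}\log\tau\to\Gamma$ in probability, where $\Gamma$ is the largest rise of an explicit function of one variable. When $\Gamma=0$ and a minimum signal condition holds, $\log n$ sweeps suffice both to find the true model and to sample from the posterior. This gives a sharp sample-size threshold between logarithmic and exponential running time, and the exact exponent below it. The sampler is fast if and only if the posterior, under every size cap that is a fixed fraction of $s_n$, asymptotically fills the cap with true variables.

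## 1 Introduction

Consider the linear model
$$\mathbf Y=\mathbf X\beta^0+\mathbf e,\tag{1.1}$$
with $n$ observations and $p\gg n$ covariates. The support $\gamma^0$ of $\beta^0$ has $s_n$ elements. A Bayesian analysis puts a prior on the support and explores the posterior by MCMC. It succeeds only if the posterior favors $\gamma^0$ and the chain gets there. This paper computes the time that the second requirement takes.

Sharp sample-size thresholds are known for several estimators under Gaussian design. The Lasso needs at least about $2s_n\log p$ observations to recover the signed support [17]. Sequential matching pursuit [6] and Bayesian message passing [16] can use fewer when the coefficients have unequal magnitudes. The information-theoretic transition for equal coefficients is studied in [14].

On the Bayesian side, Shang and Li [15] proposed a prior that caps the model size at $t_n$. They proved posterior consistency for $t_n\ge s_n$ with $p$ exponential in a power of $n$. For $t_n<s_n$ they showed that the posterior mode is nested in the true model. They computed with a Gibbs sampler, adapted from [18], that updates one coefficient and its indicator at a time and inverts no matrices. Its convergence was assessed by simulation only.

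Later work gives sufficient conditions for fast computation. Yang, Wainwright and Jordan [19] proved polynomial mixing for a collapsed Metropolis–Hastings chain, and showed that consistency alone does not imply it. Informed proposals are treated in [20], and a block Gibbs sampler with a warm start in [1]. Polynomial-time samplers designed for spike-and-slab posteriors appear in [11, 12, 13].

Lower bounds for local search come from the overlap gap property and from free energy wells [8, 2]. The closest work is by Chen, Sheehan and Zadik [5]. For binary coefficients they locate the threshold of low-temperature local MCMC at order $s_n\log(p/s_n)$. These results do not determine the constant in the threshold or the running time below it. For Langevin dynamics in spiked matrix models, an exact exponential rate of the mixing time was found in [9].

Here we determine both quantities for the sampler of [15], with its hyperparameters held fixed. To our knowledge these are the first matching exponential upper and lower bounds for MCMC in high-dimensional variable selection. They hold from the null model, where the sampler is started in practice, and they allow any finite number of successive barriers. We also show that the behavior of the posterior under undersized caps decides whether the sampler is fast.

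Section 2 describes the model and the sampler. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. Proofs are in the appendix.

## 2 A hierarchical model with a size-control prior and its Gibbs sampler

Models are subsets $\gamma\subset\{1,\dots,p\}$. Variables in $\gamma^0$ are called *true* and the others *false*. Following [15], the working model is
$$\mathbf Y\mid\beta,\sigma^2\sim N(\mathbf X\beta,\sigma^2\mathbf I),\qquad 1/\sigma^2\sim\chi^2_\nu,\qquad p(\gamma)\propto 1\{|\gamma|\le t_n\}.$$
Given $(\gamma,\sigma^2)$, the coefficients in $\gamma$ are independent $N(0,c_n\sigma^2)$ and the rest are zero. The constant $\nu>0$ is fixed. Write $\Pi$ for the posterior and
$$Q(\beta)=1+\|\mathbf Y-\mathbf X\beta\|^2+\|\beta\|^2/c_n .$$

A *sweep* consists of $p+1$ *steps*, each a draw from a full conditional.

**Step 0.** Set $\sigma^2=Q(\beta)/\chi^2_{n+\nu+|\gamma|}$.

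**Step $j$, for $j=1,\dots,p$.** Put
$$h_j=\mathbf X_j^T(\mathbf Y-\mathbf X_{-j}\beta_{-j})/n,\qquad q_j=(\|\mathbf X_j\|^2+1/c_n)/n .$$
Draw an independent standard logistic $\zeta_j$ and standard normal $\xi_j$. Variable $j$ is *accepted* if $|\gamma\setminus\{j\}|<t_n$ and
$$\frac{nh_j^2}{2\sigma^2q_j}+\zeta_j>\frac12\log(nc_nq_j).\tag{2.1}$$
If it is accepted, set $\beta_j=h_j/q_j+\sigma\xi_j/\sqrt{nq_j}$. Otherwise set $\beta_j=0$.

These are updates (i) and (ii) of [15, Section 4.1]. A sweep costs $O(np)$ operations. We start at $\beta=0$, let $\Theta_k$ be the value of $(\beta,\sigma^2)$ after $k$ sweeps, and define
$$\tau=\min\{k\ge1:\text{the model of }\Theta_k\text{ is }\gamma^0\}.$$

## 3 Main results

**Assumption A.1.** The entries of $\mathbf X$ are independent $N(0,1)$, and $\mathbf e\sim N(0,\sigma_0^2\mathbf I)$ is independent of $\mathbf X$, with $\sigma_0>0$ fixed. Moreover $p\ge n$, $\log p=o(n)$, and $nc_n=p^{d+o(1)}$ for a constant $d>2$.

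**Assumption A.2.** The vector $\beta^0$ is deterministic and $s_n\log p/n\to\bar x\in(0,\infty)$. Put $\lambda=\bar x/s_n$ and $w_j=(\beta_j^0)^2/\lambda$ for $j\in\gamma^0$. The $w_j$ lie in a fixed interval $[w_-,w_+]\subset(0,\infty)$. Their decreasing rearrangement satisfies $w_{(\lceil x/\lambda\rceil)}\to w(x)$ for almost every $x\in(0,\bar x)$, where $w$ is nonincreasing.

For $x\in[0,\bar x]$ define
$$R(x)=\sigma_0^2+\int_x^{\bar x}w,\qquad \Phi(x)=\frac12\log R(x)+\frac d2\,x,\qquad \Gamma=\max_{x\le y}\{\Phi(y)-\Phi(x)\}.\tag{3.1}$$
Thus $R(x)$ is the variance left after fitting the $x/\lambda$ strongest variables, and $2\Phi'=d-w/R$.

**Assumption A.3.** There are points $0=x_0<\dots<x_r=\bar x$ such that $w-dR$ has alternating signs on the intervals $(x_{i-1},x_i)$ and is positive on the last. It is bounded away from zero outside every neighborhood of $\{x_1,\dots,x_{r-1}\}$.

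**Assumption A.4.** With $\theta=\limsup\log s_n/\log p$,
$$\liminf\min_{j\in\gamma^0}\sqrt{w_j}>\sigma_0\big(\sqrt{d+2\theta}+\sqrt{2\theta}\big).$$

**Remark 3.1.** The positions and signs of the true coefficients are arbitrary. Assumption A.3 requires the profile to end above the detection level $d\sigma_0^2$, and otherwise only excludes degenerate crossings. Suppose that $w/R$ consists of finitely many continuous strictly monotone pieces, as it does when $w$ is a step function. Then A.3 holds for all but finitely many $d<w(\bar x-)/\sigma_0^2$. In the ultrahigh-dimensional case $\log n=o(\log p)$ we have $\theta=0$, and A.4 says that $\liminf\min_jw_j>d\sigma_0^2$.

### 3.1 When $t_n\ge 2s_n$

**Theorem 3.1.** *Under Assumptions A.1–A.3, if $2s_n\le t_n\le n/2$, then*
$$\frac1n\log\tau\to\Gamma\quad\text{in probability.}$$

The probability is over the data and the chain. When $\Phi$ has several barriers, the exponent is its largest net rise. The next theorem sharpens the case $\Gamma=0$ and compares computation with consistency.

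**Theorem 3.2.** *Suppose that Assumptions A.1–A.4 hold and $2s_n\le t_n\le n/2$.*

*(i) If $\bar x$ is the only global minimizer of $\Phi$, then $\Pi(\gamma^0)\to1$ in probability. If $\bar x$ is not a global minimizer, then $\Pi(\gamma^0)\to0$ in probability.*

*(ii) If $\Gamma=0$, then $\mathsf P(\tau\le\log n)\to1$, and*
$$\sup_{k\ge\log n}\|\mathcal L(\Theta_k\mid\mathbf X,\mathbf Y)-\Pi\|_{TV}\to0\quad\text{in probability.}$$

So consistency depends on where $\Phi$ is smallest, while speed depends on whether $\Phi$ is monotone. To express this in the original units, order the true coefficients by decreasing magnitude and put
$$n^*=d\log p\cdot\max_{k\le s_n}\frac{\sigma_0^2+\sum_{i\ge k}(\beta^0_{(i)})^2}{(\beta^0_{(k)})^2}.\tag{3.2}$$
Under A.1–A.4 there are two cases.

- If $\Gamma=0$, then $\limsup n^*/n<1$, and the whole computation costs $O(np\log n)$ operations.
- If $\Gamma>0$, then $\liminf n^*/n>1$, and finding $\gamma^0$ takes $e^{(\Gamma+o(1))n}$ sweeps.

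The ratio in (3.2) is the inverse of the signal-to-interference ratio of [6]. It appears because a typical sweep acts as hard thresholding, and Step 0 lowers the threshold as the fit improves. A related recursion describes message passing in [16].

Exponents given by barrier heights are classical in metastability theory [3]. Three things complicate the upper bound here. The chain is not reversible. The false variables carry entropy of the same order as the barrier. And in exponential time the chain may enter heavily overfitted models, where we have no description of its motion. The proof bounds the time spent in such models by stationarity, and follows the dynamics only after a barrier has been crossed.

### 3.2 When $0<t_n<s_n$

**Theorem 3.3.** *Suppose that Assumptions A.1 and A.2 hold and $\lambda t_n\to y\in(0,\bar x)$. For every $\eta>0$,*
$$\Pi\Big(|\gamma\setminus\gamma^0|\le\eta s_n,\ \ \operatorname{dist}\big(\lambda|\gamma\cap\gamma^0|,\ \operatorname*{argmin}_{[0,y]}\Phi\big)\le\eta\Big)\to1\quad\text{in probability.}$$
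*If A.3 and A.4 also hold, the following are equivalent.*

*(a) For every such sequence of caps and every $\eta>0$, $\Pi(|\gamma\cap\gamma^0|\ge(1-\eta)t_n)\to1$ in probability.*

*(b) With a cap in $[2s_n,n/2]$, $\mathsf P(\tau\le\log n)\to1$.*

*(c) With a cap in $[2s_n,n/2]$, $\log\tau=o_{\mathsf P}(n)$.*

Theorem 3.2 of [15] gives exact nesting of the mode and requires $s_n^2\log p=o(n)$. Zhu and Wu [21] study the same question for best subsets. Theorem 3.3 permits $o(s_n)$ false variables, but it applies at $n\asymp s_n\log p$ and identifies how much of the cap is used.

### 3.3 Extension to other samplers

**Proposition 3.4.** *Suppose that A.1 and A.2 hold and $s_n\le t_n\le n/2$. Consider any Markov chain whose steps preserve $\Pi$, or its marginal on models, and change at most $o(s_n)$ indicators each. Start it from the posterior conditioned on the null model. For every $\delta>0$, with probability tending to one it needs at least $\exp\{n(\max\Phi-\Phi(0)-\delta)\}$ steps to reach $\gamma^0$.*

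Hence, when the largest rise of $\Phi$ begins at $0$, collapsing, swap moves and informed local proposals cannot improve the exponent of Theorem 3.1.

## 4 Examples

Let $\log n=o(\log p)$ and $\|\beta^0\|^2/\sigma_0^2\to\mathrm{snr}\in(0,\infty)$.

### 4.1 Equal magnitudes

Here $n^*\sim d(1+1/\mathrm{snr})s_n\log p$. If $n/n^*\to\alpha$, then $w\equiv\alpha dR(0)$. For $\alpha>1$ the sampler needs at most $\log n$ sweeps. For $1/(1+\mathrm{snr})<\alpha<1$, the function $\Phi$ rises from $0$ until $R=\alpha R(0)$ and then falls. Therefore
$$\frac1n\log\tau\to\frac12\Big(\frac1\alpha-1+\log\alpha\Big).$$
By Proposition 3.4, no local sampler of this posterior has a smaller exponent from the null model. The posterior is consistent as soon as
$$\alpha>\frac{\mathrm{snr}}{(1+\mathrm{snr})\log(1+\mathrm{snr})}.$$
This bound is less than $1$. So at every signal-to-noise ratio there are sample sizes at which the posterior is consistent and the sampler is exponentially slow.

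### 4.2 Uniformly spread magnitudes

Let the magnitudes be proportional to equally spaced points of $[1,5]$, the profile of the first simulation in [15]. For $\mathrm{snr}\ge24$, formula (3.2) gives
$$n^*\sim\tfrac{31}{75}\,d\,(1+1/\mathrm{snr})\,s_n\log p .$$
Take $c_n=p^3$, the scale of the hyperprior recommended in [15]. Then $1.3\,s_n\log p$ observations suffice for exact recovery within $\log n$ sweeps. This is below the Lasso threshold $2s_n\log p$.

## 5 Conclusions

The function $\Phi$ determines posterior consistency, the posterior under an undersized cap, and the running time of the Gibbs sampler. The results assume an independent Gaussian design and fixed $t_n$ and $c_n$. They do not cover correlated designs or the random updates of $t_n$ and $c_n$ in [15]. The subexponential factor in $\tau$ also remains open.

## APPENDIX: Proofs

Write $S=\gamma^0$, $s=s_n$, $\ell=\log p$, $v=\sigma^2$, and $d/2=1+5\kappa$ with $\kappa>0$. Then $n\lambda\sim\ell$, $s\to\infty$, $s=o(n)$ and $p=e^{o(n)}$.

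Constants $C$ depend only on the constants and the profile in the assumptions. Small parameters $\varepsilon,\eta,\delta$ are fixed before $n\to\infty$. Each lemma holds on an event of the data whose probability tends to one, and each argument uses finitely many such events. Probabilities for the chain are conditional on the data and uniform over the stated starting points.

The *level* of $\beta$ is $x(\beta)=\lambda|\gamma\cap S|$. A step changes it by at most $\lambda$. Let $S_k$ consist of the $k$ strongest true variables, with ties broken in a fixed way. Put $\rho(\beta)=\sigma_0^2+\|\beta-\beta^0\|^2$. By A.2, uniformly in $\beta$,
$$\rho(\beta)\ge R(x(\beta))+\|\beta_{S^c}\|^2-o(1),\tag{6.1}$$
with equality up to $o(1)$ at $\beta=\beta^0_{S_k}$.

A vector $\beta$ of level $x$ is *$\varepsilon$-regular* if
$$\lambda|\gamma\setminus S|\le\varepsilon\quad\text{and}\quad\rho(\beta)\le R(x)+\varepsilon^{1/3}.$$
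A state $(\beta,v)$ is $\varepsilon$-regular if in addition $|v-R(x)|\le2\varepsilon^{1/3}$. Let $\mathcal N(a,\varepsilon)$ be the set of $\varepsilon$-regular vectors with level within $\varepsilon$ of $a$.

Under A.3, the local minimizers of $\Phi$ on $[0,\bar x]$ are called *wells*, and its interior local maximizers are called *peaks*. The last well is $\bar x$.

The posterior is proportional to the finite measure
$$W=v^{-(n+\nu)/2-1}(2\pi c_nv)^{-|\gamma|/2}\,e^{n/2-Q(\beta)/(2v)}\,\mathrm d\beta_\gamma\,\mathrm dv,\qquad|\gamma|\le t_n .$$
Our reference measure is $\mu=n^{1+|\gamma|/2}\,\mathrm d\beta_\gamma\,\mathrm dv$. A *cell* fixes $\gamma$, confines each $\beta_j$ with $j\in\gamma$ to a grid interval of length $n^{-1/2}$, and confines $v$ to a grid interval of length $1/n$. Every cell has $\mu$-measure one.

Finally, put $\mathbf u_j=\mathbf X_j/\sqrt n$, $\mathbf u_0=\mathbf e/(\sigma_0\sqrt n)$, $E_{ij}=\mathbf u_i^T\mathbf u_j-1\{i=j\}$ and $S^+=S\cup\{0\}$. Let $D=\beta^0-\beta$, extended by $D_0=\sigma_0$. Then $\mathbf Y-\mathbf X\beta=\sqrt n\sum_iD_i\mathbf u_i$ and $\rho(\beta)=\|D\|^2$.

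We need five lemmas.

**Lemma 1.** *We have $\max_j|q_j-1|=o(1)$. For every $T\supset S^+$ with $m=|T\setminus S^+|\le1/\lambda$, the diagonal and the two strictly triangular parts of $E_{TT}$ have operator norm at most $C\sqrt{s/n+\lambda m}$.*

### Proof of Lemma 1

The first claim follows from chi-square tails and $\ell=o(n)$.

Let $L$ be one of the three parts, and fix unit vectors $f,f'$. Then $f^TLf'$ is an average of $n$ independent centered Gaussian quadratic forms whose matrix has Frobenius norm at most one. Bernstein's inequality gives
$$\mathsf P(|f^TLf'|>y)\le2e^{-n\min(y,y^2)/C}.$$
Take a union bound over two $1/4$-nets, each of size at most $9^{|T|}$, over at most $p^m$ sets $T$, and over $m$. ∎

For vectors with at most $2\varepsilon/\lambda$ false variables, Lemma 1 gives
$$\|\mathbf Y-\mathbf X\beta\|^2/n=\{1+O(\sqrt\varepsilon)\}\rho(\beta).\tag{6.2}$$
If also $\|\beta\|,v,1/v\le C$, then
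$$H:=-\frac1n\log\frac{\mathrm dW}{\mathrm d\mu}=\frac12\Big\{\log v+\frac{\rho(\beta)}v-1\Big\}+\frac d2\,x(\beta)+O(\sqrt\varepsilon).\tag{6.3}$$
Both errors are $o(1)$ when there are no false variables. On a cell containing such a state, $H$ varies by $o(1)$, because the cell has diameter $O(\sqrt{s/n})$.

**Lemma 2.** *Let $t_n\le n/2$. Uniformly in $k\le\min(s,t_n)$ and $I\subset[0,\bar x]$:*

*(i) $W(\gamma=S_k)\ge e^{-n\Phi(\lambda k)-o(n)}$.*

*(ii) $W(x\in I)\le e^{-n\inf_I\Phi+o(n)}$.*

*(iii) For each small $\varepsilon$ there is $\omega>0$ such that the states with $x\in I$ that are not $\varepsilon$-regular have $W$-measure at most $e^{-n(\inf_I\Phi+\omega)}$.*

### Proof of Lemma 2

For (i), apply (6.3) on the cell containing $(\beta^0_{S_k},R(\lambda k))$.

Let $Q_\gamma$ be the minimum of $Q$ over vectors supported in $\gamma$. Integration gives
$$W(\gamma)=n^{O(1)}\det(\mathbf I+c_n\mathbf X_\gamma^T\mathbf X_\gamma)^{-1/2}(Q_\gamma/n)^{-(n+\nu)/2}.$$
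Write $\gamma=A\cup U$ with $A\subset S$, $U\subset S^c$, $|A|=k$ and $|U|=m$. Put $\rho_A=\rho(\beta^0_A)$. By Lemma 1, uniformly in $A$, the residual sum of squares is $\mathrm{RSS}_A=n\rho_A(1+o(1))$, and $\det(\mathbf X_A^T\mathbf X_A)=n^ke^{O(s)}$.

Let $m\ge1$ and condition on $(\mathbf X_S,\mathbf e)$. After projecting off the span of $\mathbf X_A$, the columns of $\mathbf X_U$ have a uniformly distributed span, independent of their Gram matrix. Hence
$$\mathrm{RSS}_\gamma=B\cdot\mathrm{RSS}_A,\qquad\det(\mathbf X_\gamma^T\mathbf X_\gamma)=n^mG\det(\mathbf X_A^T\mathbf X_A).$$
Here $B\sim\mathrm{Beta}(\frac{n-k-m}2,\frac m2)$ is independent of $G$, and $G$ is a product of independent variables $\chi^2_{n-k-i}/n$, $0\le i<m$. With $z=(n-k-m)/2-1\ge n/5$, the beta and gamma integrals give
$$\mathsf EB^{-z}=\frac{\mathrm B(1,m/2)}{\mathrm B(z+1,m/2)}\le(Cn/m)^{m/2},\qquad\mathsf EG^{-1/2}\le C^m .$$
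By Markov's inequality and a union bound, with probability tending to one, for all $A$, $m$ and $U$,
$$B^{-z}\le e^np^{2m},\qquad\sum_{|U|=m}G^{-1/2}B^{-z}\le3^sn\binom pm(Cn/m)^{m/2}.$$
Since $s\ell=O(n)$, the first bound implies $B^{-k/2}\le C^{s+m}$.

Next, $Q_\gamma\ge\max(\mathrm{RSS}_\gamma,1)\ge\mathrm{RSS}_A\max\{B,1/(Cn)\}$, and
$$\max\{B,1/(Cn)\}^{-(n+\nu)/2}\le B^{-z}B^{-k/2}(Cn)^{(m+\nu+2)/2}.$$
Combining these bounds,
$$\sum_{|U|=m}W(A\cup U)\le e^{o(n)}\rho_A^{-n/2}(nc_n)^{-(k+m)/2}p^m(Cn/m^{3/2})^m .$$
The last factor is at most $e^{O(n^{2/3})}$. Thus
$$\sum_{|U|=m}W(A\cup U)\le\exp\Big\{-\frac n2(\log\rho_A+d\lambda k)-4\kappa m\ell+o(n)\Big\}.\tag{6.4}$$
The same bound is immediate for $m=0$. Summing over $m$ and the $2^s$ sets $A$, and using (6.1), proves (ii).

For (iii), the bound (6.4) handles models with $\lambda m>\varepsilon$ or $\rho_A>R(\lambda k)+\varepsilon$. For every other model, (6.2) gives $Q_\gamma/n=R(\lambda k)+O(\sqrt\varepsilon)$. Under the posterior given $\gamma$,
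$$v=Q_\gamma/\chi^2_{n+\nu},\qquad Q(\beta)=Q_\gamma+v\chi^2_{|\gamma|}.\tag{6.5}$$
So $v$ and $Q(\beta)/n$ both equal $R(\lambda k)+O(\sqrt\varepsilon)$, except with probability exponentially small in $n$. By (6.2), such a state is $\varepsilon$-regular. ∎

To describe a sweep, define the convex functions
$$K_x(y)=R(y)+dR(x)\,y,\qquad y\in[0,\bar x].$$

**Lemma 3.** *For each small $\varepsilon$ there is $\omega>0$ with the following property. Start from an $\varepsilon$-regular state $(\beta,v)$ of level $x$ and perform steps $j_0+1,\dots,p$, where $j_0\ge0$. Let $\beta^{[j]}$ be the vector after step $j$, and $y_j$ its level. Let $J$ be the first $j$ with $\rho(\beta^{[j]})>(1+\kappa)v$, or $p$ if there is none. With probability at least $1-e^{-\omega n}$:*

*(i) At most $\varepsilon/(2\lambda)$ false variables are accepted up to step $J$.*

*(ii) For $j\le J$, $\ \rho(\beta^{[j]})+dR(x)\,y_j\le K_x(x)+C\varepsilon^{1/3}$.*

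*(iii) If $j_0=0$ and $J=p$, then $\beta^{[p]}$ is $\varepsilon/2$-regular and $K_x(y_p)\le\min K_x+C\varepsilon^{1/3}$.*

*Also, Step 0 turns an $\varepsilon$-regular vector into an $\varepsilon$-regular state with probability at least $1-e^{-\omega n}$.*

### Proof of Lemma 3

The last claim follows from (6.1), (6.2) and chi-square tails. By Chernoff bounds, except with exponentially small probability,
$$\sum_{j\in S}|\zeta_j|\le\varepsilon n,\qquad\sum_{j\in S\cup U}\xi_j^2\le8\varepsilon n\quad\text{for all }U\text{ with }|U|\le\varepsilon/\lambda .\tag{6.6}$$

Put $m=\lfloor\varepsilon/(2\lambda)\rfloor$. Stop at step $J$ or at the $m$th false acceptance, whichever comes first. Let $\beta'$ be the vector at that time, $D'$ its error vector, and $U$ the set of false variables accepted. The cap has played no role, since all models so far have size at most $s+2\varepsilon/\lambda<t_n$.

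Before the last step, $\rho\le(1+\kappa)v$. The last step changes one coordinate by a bounded amount, by (6.2) and (6.6). So $\|D'\|\le C$. For each updated $j$,
$$h_j-\beta^0_j=E_{jj}\beta_j^0+\sum_{i<j}E_{ji}D'_i+\sum_{i>j}E_{ji}D_i .\tag{6.7}$$
Lemma 1 and (6.6) give, with sums restricted to updated coordinates,
$$\sum_{j\in S\cup U}(h_j-\beta_j^0)^2\le C\varepsilon,\qquad\sum_{j\text{ accepted}}(\beta'_j-\beta^0_j)^2\le C\varepsilon .\tag{6.8}$$

*False variables.* Suppose that $|U|=m$. Approximate $(D_S,D_S')$ by a point $(\bar D,\bar D')$ of a fixed $\varepsilon$-net of the ball of radius $C$ in $\mathbb R^{2s}$. The net has $e^{o(n)}$ points. For $j\notin S$ put
$$\mathbf r_j=\sigma_0\mathbf u_0+\sum_{i\in S,\,i<j}\bar D'_i\mathbf u_i+\sum_{i\in S,\,i>j}\bar D_i\mathbf u_i,\qquad g_j=\sqrt n\,\mathbf u_j^T\mathbf r_j/\|\mathbf r_j\| .$$
For $j\in U$, the definition of $J$ gives $\|\mathbf r_j\|^2\le(1+2\kappa)v$.

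By (6.1) and (6.8), the false coordinates of $D$ and $D'$ have norm at most $C\varepsilon^{1/6}$. Hence (6.7) and Lemma 1 give $\|(h_j-\mathbf u_j^T\mathbf r_j)_{j\in U}\|\le C\varepsilon^{2/3}$. Summing (2.1) over $U$ and using (6.8) yields
$$\sum_{j\in U}V_j\ge(1+5\kappa-o(1))m\ell-C\varepsilon^{7/6}n,\qquad V_j:=(1+2\kappa)g_j^2/2+\zeta_j .$$
Since $m\ell\sim\varepsilon n/2$, the right side exceeds $(1+4\kappa)m\ell$ when $\varepsilon$ is small.

Now fix a net point and a set $U$ of size $m$. Given $(\mathbf X_S,\mathbf e)$, the $g_j$ are independent standard normals, independent of the $\zeta_j$. Also $\mathsf Ee^{V_j/(1+3\kappa)}\le C$. So the probability, over the data and the chain, that $\sum_UV_j>(1+4\kappa)m\ell$ for some net point and some $U$ is at most
$$e^{o(n)}p^mC^m\exp\Big\{-\frac{1+4\kappa}{1+3\kappa}\,m\ell\Big\}.$$
This is exponentially small in $n$. By Markov's inequality, so is the conditional probability given the data, with probability tending to one. The excluded event does not depend on the starting state or on $j_0$. This proves (i), and shows that we stopped at $J$.

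*True variables.* Give $j\in S$ the cost $(\beta_j-\beta^0_j)^2+d\lambda v\,1\{j\in\gamma\}$. Its least possible value is $\min\{(\beta_j^0)^2,d\lambda v\}$. If the decision (2.1) is not the one that attains this minimum, then
$$|(\beta^0_j)^2-d\lambda v|\le|h_j^2-(\beta_j^0)^2|+C|\zeta_j|/n+o(\lambda).$$
By (6.6) and (6.8), the costs of the updated true coordinates exceed their minima by at most $C\sqrt\varepsilon$ in total. The updated false coordinates contribute at most $C\varepsilon$ to $\rho$.

Hence $\rho+d\,v\,x$ rises by at most $C\sqrt\varepsilon$ up to any step $j\le J$. Regularity of the starting state gives (ii).

After a full sweep every coordinate has been updated, so
$$\rho(\beta^{[p]})+d\,v\,y_p\le\min_y\{R(y)+d\,v\,y\}+C\sqrt\varepsilon .$$
Taking $y=y_p$ and using (i) shows that $\beta^{[p]}$ is $\varepsilon/2$-regular. The rest of (iii) follows from (6.1) and $|v-R(x)|\le2\varepsilon^{1/3}$. ∎

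**Lemma 4.** *Let $a$ be a well. Let $b$ be the peak preceding it, or $b=0$ if there is none.*

*(i) For every small $\varepsilon$ there is $\varepsilon'$ such that, from $\mathcal N(a,\varepsilon')$, with probability $1-o(1)$ each of the next $n$ sweeps ends in an $\varepsilon$-regular state with level within $\varepsilon$ of $a$.*

*(ii) If $a$ is the first well and $\varepsilon>0$, the chain started at $\beta=0$ enters $\mathcal N(a,\varepsilon)$ within $O(1)$ sweeps with probability $1-o(1)$.*

*(iii) If $b>0$, there are $\varepsilon_2,\eta_2,\omega_2>0$ such that the following holds for all $0<\eta\le\eta_2$ and $\varepsilon>0$. Start at any position in a sweep, from an $\varepsilon_2$-regular state with level in $[b,b+\eta]$. With probability at least $1-e^{-\omega_2n}$, within $n^2$ sweeps either a step ends at level at most $b+\eta$, or a sweep ends in $\mathcal N(a,\varepsilon)$.*

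*If $a<\bar x$, the events in (ii) and (iii) can be taken to include that no sweep completed meanwhile ends at the model $S$.*

### Proof of Lemma 4

*The deterministic map.* The *basin* of $a$ is the open interval between its neighboring peaks. If there is no peak on one side, the basin extends to and includes $0$ or $\bar x$.

We have $K_x'(y)=dR(x)-w(y)$, where $w$ is nonincreasing and $R$ is strictly decreasing. Assumption A.3 therefore gives three facts.

- The only minimizer of $K_a$ is $a$.
- For $x\ne a$ in the basin, every minimizer of $K_x$ equals $a$ or lies strictly between $x$ and $a$.
- A peak $b$ minimizes $K_b$, and all minimizers of $K_b$ are at most $a$.

Let $I$ be a compact interval in the basin and let $\eta>0$. By compactness there is $\eta'>0$ such that, whenever $x\in I$ and $K_x(y)\le\min K_x+\eta'$,
$$|y-a|\le\eta,\quad\text{or }y\text{ lies between }x\text{ and }a\text{ with }|y-x|\ge\eta'.\tag{6.9}$$

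*The stopping rule of Lemma 3.* Fix a small $\eta_0>0$, with $a+\eta_0$ in the basin if $a<\bar x$. Apply Lemma 3 from a level $x\in[b,a+\eta_0]$. Since $w\ge dR$ on $(b,a)$, for $b\le y\le x$ we have
$$R(y)-R(x)=\int_y^xw\ \ge\ dR(x)(x-y)+\tfrac12d\,w_-(x-y)^2-C\eta_0 .$$
With Lemma 3(ii) and (6.1), every level $y\in[b,x]$ attained up to step $J$ satisfies
$$(x-y)^2\le C(\varepsilon^{1/3}+\eta_0).\tag{6.10}$$
On the other hand, if $\rho(\beta^{[J]})>(1+\kappa)v$, then Lemma 3(ii) forces $x-y_J\ge\kappa/(2d)$.

For small $\eta_0$ and $\varepsilon$ these two statements are incompatible unless $y_J<b$. So Lemma 3 describes the whole sweep, unless the level first falls below $b$. Such a fall is impossible if $b=0$. If $b>0$ and $x$ is near $a$, it is excluded by (6.10), because the level moves in steps of $\lambda$.

*Parts (i) and (ii).* Each sweep now preserves regularity and obeys (6.9), except with exponentially small probability, provided that the regularity parameter is small enough. This gives (i). It also gives (ii), since $\beta=0$ is $\varepsilon$-regular for every fixed $\varepsilon$.

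*Part (iii).* Let $\mathcal G$ be the set of $\varepsilon_1$-regular vectors with level in $[b,a+\eta_0]$. For such levels $x$, all minimizers of $K_x$ are strictly below $a+\eta_0$. Fix $\varepsilon_1$ small enough that the near-minimizers in Lemma 3(iii) are too. A sweep from $\mathcal G$ then falls below $b$ or ends in $\mathcal G$, except with exponentially small probability.

The same holds for the initial partial sweep. Suppose that it does not fall below $b$, and ends at $\beta'$ with level $y$. Since $b$ minimizes $K_b$, Lemma 3(ii) gives
$$\rho(\beta')+dR(b)\,y\le\min K_b+C(\varepsilon_2^{1/3}+\eta_2).$$
So $y$ nearly minimizes $K_b$, and $\rho(\beta')\le R(y)+C(\varepsilon_2^{1/3}+\eta_2)$. There are at most $2\varepsilon_2/\lambda$ false variables. Hence $\beta'\in\mathcal G$ for small $\varepsilon_2$ and $\eta_2$. The exceptional probabilities so far are at most $e^{-\omega n}$ per sweep, with $\omega$ independent of $\eta$ and $\varepsilon$.

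Given $\eta$ and $\varepsilon$, there is a constant $L$ such that, from any point of $\mathcal G$, one of the two outcomes in (iii) occurs within $L$ sweeps with probability at least $1/2$. Indeed, each sweep halves the regularity parameter. After boundedly many sweeps, (6.9) applies on $[b+\eta,a+\eta_0]$ with tolerance $\varepsilon$, and boundedly many more sweeps reach $\mathcal N(a,\varepsilon)$.

The failure probability in (iii) is therefore at most $n^2e^{-\omega n}+2^{-\lfloor(n^2-1)/L\rfloor}$. Take $\omega_2=\omega/2$. ∎

The next lemma bounds the time spent in an arbitrary set, including sets of overfitted models.

**Lemma 5.** *Let $a\le a'$ be wells and $\Phi^*=\max_{[a,a']}\Phi$. Let $\mathcal T$ be the cell containing $(\beta^0_{S_k},R(a'))$, where $k=\lfloor a'/\lambda\rfloor$. For every $\delta>0$ there is $\varepsilon'>0$ with the following property. Start in $\mathcal N(a,\varepsilon')$, run one sweep, and count time from its end. For every set $\mathcal E$ of states:*

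*(i) The probability that a step of the next $T$ sweeps ends in $\mathcal E$ is at most $o(1)+Te^{n(\Phi(a)+\delta)}W(\mathcal E)$.*

*(ii) With probability $1-o(1)$, some sweep ends in $\mathcal T$, and until then at most $e^{n(\Phi^*+\delta)}W(\mathcal E)$ steps end in $\mathcal E$.*

### Proof of Lemma 5

Take $\varepsilon$ small compared with $\delta$, and $\varepsilon'$ from Lemma 4(i). Up to probability $o(1)$, the initial sweep ends in the set $\mathcal A$ of $\varepsilon$-regular states with level within $\varepsilon$ of $a$.

On $\mathcal A$, the law of this state has $\mu$-density at most $C^{s}=e^{o(n)}$. This is because the density of $v$ is $O(n)$, and each accepted coefficient has conditional density at most $C\sqrt n$. By (6.3), its $W$-density is at most $e^{n(\Phi(a)+C\varepsilon^{1/3})}$. Every step preserves $W$, so a union bound proves (i). This is the usual bottleneck argument [10, 2].

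The number of cells meeting $\mathcal A$ is at most
$$Cn\,2^s(p+1)^{\varepsilon/\lambda}(Cn/s)^s=e^{\varepsilon n+o(n)}.$$
On each such cell $\mathcal B$, the measures $\mu$ and $W_{\mathcal B}=W(\cdot\cap\mathcal B)/W(\mathcal B)$ agree up to factors $e^{o(n)}$. So it suffices to prove (ii) for a chain started from $W_{\mathcal B}$, with failure probability at most $e^{-\delta n/4}$.

*A path of cells.* Start from a point of $\mathcal B\cap\mathcal A$ and change one coordinate at a time, as follows.

1. Set the false coefficients to zero and the included true coefficients to their true values.
2. Exchange included variables for stronger excluded ones until the model is some $S_i$.
3. Add or delete variables in order of strength until the model is $S_k$. Reset $v$ to $R(x)$ before each change, and to $R(a')$ at the end.

In the first two stages, $\rho$ never exceeds its initial value by more than $o(1)$, and the level stays within $o(1)$ of its initial value. In the third stage $H=\Phi(x)+o(1)$.

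We obtain $O(s)$ cells leading from $\mathcal B$ to $\mathcal T$, with consecutive cells differing in at most one coordinate. By (6.3), on all of them
$$\mathrm d\mu/\mathrm dW\le\Lambda:=e^{n(\Phi^*+C\varepsilon^{1/3})}.$$

*The Dirichlet form.* Step $j$ acts on $L^2(W)$ as an orthogonal projection $P_j$, and a sweep acts as $P=P_0P_1\cdots P_p$. We use a telescoping argument, as in [7]; see also [4]. Put $f_{p+1}=f$ and $f_j=P_jf_{j+1}$. Then
$$\sum_j\|f_{j+1}-f_j\|^2=\|f\|^2-\|Pf\|^2\le2\langle f,f-Pf\rangle .$$
Since $f_j$ is in the range of $P_j$,
$$\|f-P_jf\|^2\le\|f-f_j\|^2\le2(p+1)\langle f,f-Pf\rangle .$$

If two cells differ only in coordinate $j$, then $P_jf$ has the same $\mu$-average on both. So along the path, consecutive averages of $f$ differ by at most $2\sqrt\Lambda\,\|f-P_jf\|$. For $f\ge0$ vanishing on $\mathcal T$, it follows that
$$\Big(\int f\,\mathrm dW_{\mathcal B}\Big)^2\le e^{o(n)}\Lambda\,\langle f,f-Pf\rangle .\tag{6.11}$$

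*Visits to $\mathcal B$.* Let $\tau_{\mathcal T}=\min\{i\ge0:\Theta_i\in\mathcal T\}$, and let $N$ count the $i<\tau_{\mathcal T}$ with $\Theta_i\in\mathcal B$. For $0<\alpha<1$ put
$$f(z)=\mathsf E_z\sum_{i<\tau_{\mathcal T}}\alpha^i1\{\Theta_i\in\mathcal B\}.$$
Then $f=1_{\mathcal T^c}(1_{\mathcal B}+\alpha Pf)$, so $\langle f,f-Pf\rangle\le W(\mathcal B)\int f\,\mathrm dW_{\mathcal B}$. Insert this in (6.11) and let $\alpha\uparrow1$. From the start $W_{\mathcal B}$ we get
$$\mathsf EN\le e^{o(n)}\Lambda W(\mathcal B).$$
Note that $\Lambda W(\mathcal B)\ge1$. With $L=\lceil e^{\delta n/3}\Lambda W(\mathcal B)\rceil$, we have $\mathsf P(N>L)\le e^{-\delta n/3+o(n)}$.

*Excursions.* We use Kac's formula for a chain with a finite invariant measure $W$. Started from $W_{\mathcal B}$, the chain returns to $\mathcal B$ infinitely often, each return has law $W_{\mathcal B}$, and the expected occupation measure of each excursion is at most $W/W(\mathcal B)$.

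Since every step preserves $W$, the expected number of steps ending in $\mathcal E$ during the first $L$ excursions is at most
$$(p+1)L\,W(\mathcal E)/W(\mathcal B)\le e^{\delta n/3+o(n)}\Lambda W(\mathcal E).$$
If $N\le L$, these excursions cover all times up to $\tau_{\mathcal T}$. Markov's inequality completes the proof. ∎

### Proof of Theorem 3.1

We first prove the following claim.

*For every well $a^*$ and all $\varepsilon,\delta_0>0$, with probability $1-o(1)$ a sweep ends in $\mathcal N(a^*,\varepsilon)$ within $e^{n(\Gamma+\delta_0)}$ sweeps. If $a^*<\bar x$, this happens before $\tau$.*

**Step I: from one well to a later one.** Let $a<a^*$ be a well. Let $b$ maximize $\Phi$ on $[a,a^*]$, so that $b$ is a peak. Let $a'\le a^*$ be the first well after $b$. Then $\max_{[a,a']}\Phi=\Phi(b)$.

Take $\varepsilon_2,\eta_2,\omega_2$ from Lemma 4(iii) for $a'$, and $\omega$ from Lemma 2(iii) for $\varepsilon_2$. Let $C$ be a Lipschitz constant of $\Phi$. Choose $\eta\le\eta_2$ and $\delta$ so small that
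$$\delta_1:=2\delta+C\eta<\min(\omega,\omega_2,\delta_0/2).$$
Start in $\mathcal N(a,\varepsilon')$, with $\varepsilon'$ from Lemma 5. The initial sweep ends near level $a$. By Lemmas 5(ii) and 2, with probability $1-o(1)$ the following hold until a sweep ends in $\mathcal T$.

1. At most $e^{n(\Gamma+\delta_1)}$ steps end at levels in $[0,b+\eta]$. Here we use $\Phi(b)-\min_{[0,b]}\Phi\le\Gamma$.
2. At most $e^{n\delta_1}$ steps end at levels in $[b,b+\eta]$.
3. All the states in item 2 are $\varepsilon_2$-regular, since the bound on the number of exceptions is less than one.

Fix any target tolerance $\varepsilon''>0$. The vectors in $\mathcal T$ belong to $\mathcal N(a',\varepsilon'')$ for large $n$, so items 1–3 hold until a sweep ends in that set.

Every excursion above level $b+\eta$ starts from a state in item 2. Apply Lemma 4(iii) and the strong Markov property at each of the first $e^{n\delta_1}$ regular visits. The total failure probability is at most $e^{n(\delta_1-\omega_2)}\to0$. So each excursion ends, or reaches $\mathcal N(a',\varepsilon'')$, within $n^2$ sweeps.

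The chain therefore enters $\mathcal N(a',\varepsilon'')$ within $1+e^{n(\Gamma+\delta_1)}+n^2e^{n\delta_1}$ sweeps. If $a'<\bar x$, no sweep ends at $S$ meanwhile.

Lemma 4(ii) brings the chain to the first well. Repeating the argument above reaches $a^*$ in finitely many stages, where the target tolerance of each stage is the starting tolerance of the next. This proves the claim.

**Step II: the upper bound.** Apply the claim with $a^*=\bar x$. Then apply Lemma 5(ii) with $a=a'=\bar x$ and $\mathcal E$ the whole space. The model on $\mathcal T$ is $S$. By Lemma 2(ii), the number of further steps is at most
$$e^{n(\Phi(\bar x)-\min\Phi+2\delta)}\le e^{n(\Gamma+2\delta)}.$$
Since $\delta_0$ and $\delta$ are arbitrary, $n^{-1}\log\tau\le\Gamma+o_{\mathsf P}(1)$.

**Step III: the lower bound.** We may assume that $\Gamma>0$. Then $\Gamma=\Phi(b)-\Phi(a)$ for a well $a$ and a peak $b>a$. By the claim, the chain enters $\mathcal N(a,\varepsilon')$ before $\tau$, and the following sweep also ends near level $a$.

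To reach $S$, the chain must then visit $\mathcal E=\{|x-b|\le\lambda\}$. By Lemmas 5(i) and 2(ii), the probability that it does so within $e^{n(\Gamma-2\delta)}$ sweeps tends to zero. ∎

### Proof of Theorem 3.2

Let $\Pi_S=\Pi(\cdot\mid\gamma=S)$ and $L=\lfloor\frac12\log n\rfloor$. We show that, for small $\varepsilon'$ and uniformly over starts in $\mathcal N(\bar x,\varepsilon')$,
$$\|\mathcal L(\Theta_{L+1})-\Pi_S\|_{TV}=o(1).\tag{6.12}$$

**Step I: coupling.** Let the *oracle chain* $(\tilde\beta,\tilde v)$ be the Gibbs sampler that accepts exactly the variables in $S$, started from its invariant law $\Pi_S$. It does not depend on the false columns or on the $\zeta_j$.

Run both chains for $L+1$ sweeps with the same $\xi_j$. In Step 0, write the denominator as $\chi^2_{n+\nu}+\sum_{i\le|\gamma|}\xi_i'^2$, with the same chi-square variable and standard normals $\xi_i'$ in both chains.

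By Lemma 4(i), we may assume that the actual chain ends each sweep in an $\varepsilon$-regular state with level at least $\bar x-\varepsilon$. In particular the cap plays no role. With probability $1-o(1)$, in all these sweeps,
$$\tilde v=\sigma_0^2+o(1),\qquad\|\tilde\beta-\beta^0\|=o(1),\qquad\|\xi_S\|^2=o(n),\qquad\max_{j\le p}(\xi_j^2+\xi_j'^2)\le C\ell .$$
The first two bounds follow from (6.5) and (6.2), and the others from Gaussian tails.

**Step II: wrong decisions.** Let $\mathbf M=\mathbf X_S^T\mathbf X_S+\mathbf I/c_n$ and $\hat\beta=\mathbf M^{-1}\mathbf X_S^T\mathbf Y$. Let $j\in S$. By stationarity, given the data and $\tilde v$, the variable $\tilde h_j/q_j$ is normal with mean $\hat\beta_j$ and variance
$$\tilde v\{(\mathbf M^{-1})_{jj}-1/\mathbf M_{jj}\}=o(\tilde v/n).$$
Given $\mathbf X$, $\hat\beta_j$ is normal with bias $o(\sqrt\lambda)$ and variance at most $(1+o(1))\sigma_0^2/n$. Since $\log L=o(\ell)$, with probability $1-o(1)$, for all $j\in S$ and all sweeps,
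$$|\tilde h_j-\beta_j^0|\le\sigma_0\sqrt{(2\theta+o(1))\lambda},\qquad\zeta_j\ge-(\theta+o(1))\ell .$$

For $j\notin S$, independence gives $\sqrt n\,\tilde h_j=(\sigma_0+o(1))g_j$ with $g_j$ standard normal. Use Gaussian tails and the exponential moment from the proof of Lemma 3. With probability $1-o(1)$, for all $j\notin S$ and all sweeps,
$$g_j^2\le C\ell,\qquad(1+2\kappa)g_j^2/2+\zeta_j\le(1+4\kappa)\ell .$$
These events do not involve the start of the actual chain. Markov's inequality converts their joint probabilities into conditional ones given the data.

Compare these bounds with (2.1), using A.4 for $j\in S$. There is $c_0>0$, independent of small $\varepsilon$, such that the actual chain rejects a true variable or accepts a false one only if
$$|h_j-\tilde h_j|\ge c_0\sqrt\lambda .\tag{6.13}$$

**Step III: contraction.** Let
$$\Delta=\|\beta-\tilde\beta\|+(\lambda|\gamma\triangle S|)^{1/2}$$
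before a sweep, and let primes denote values after it. Let $\phi$ be the norm of $h-\tilde h$ on $S\cup\gamma\cup\gamma'$. Subtracting the two versions of (6.7) and using Lemma 1 gives $\phi\le C\sqrt\varepsilon(\Delta+\Delta')$. The coupling of Step 0 gives $|v-\tilde v|\le C\Delta$.

By (6.13), $\lambda|\gamma'\triangle S|\le\phi^2/c_0^2$. At a wrongly decided coordinate,
$$|\beta_j'-\tilde\beta_j'|\le C\sqrt\lambda+C|h_j-\tilde h_j|\le C|h_j-\tilde h_j| .$$
At a correctly accepted coordinate,
$$|\beta_j'-\tilde\beta_j'|\le C|h_j-\tilde h_j|+C\Delta|\xi_j|/\sqrt n .$$
Hence $\Delta'\le C\sqrt\varepsilon(\Delta+\Delta')+o(1)\Delta$, and so $\Delta'\le e^{-10}\Delta$ for small $\varepsilon$.

After $L$ sweeps, $\Delta\le Cn^{-5}<\sqrt\lambda$. The model is then $S$, and the next sweep makes no wrong decision. So, up to probability $o(1)$, $\Theta_{L+1}$ is the result of an oracle sweep from $\Theta_L$.

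Compare oracle sweeps from two such vectors at distance $O(n^{-5})$. Step 0 uses inverse gamma laws with the same shape and scale ratio $1+O(n^{-5})$. Given the same earlier draws, each later step uses normal laws with the same variance and means $O(n^{-5})$ apart. By the chain rule, the Kullback–Leibler divergence between the two sweeps is $o(1)$. Pinsker's inequality gives (6.12).

**Step IV: conclusion.** If $\bar x$ is the only global minimizer of $\Phi$, Lemma 2 gives $\Pi(\beta\in\mathcal N(\bar x,\varepsilon'))\to1$. Start the chain from $\Pi$. Stationarity and (6.12) give $\|\Pi-\Pi_S\|_{TV}\to0$, that is, $\Pi(S)\to1$. If $\bar x$ is not a global minimizer, Lemma 2(i) and (ii) give $\Pi(S)\to0$. This proves (i).

If $\Gamma=0$, then A.3 makes $\Phi$ strictly decreasing. So $\bar x$ is the only well, and $\Pi(S)\to1$ by (i). By Lemma 4(ii), the chain enters $\mathcal N(\bar x,\varepsilon')$ within $O(1)$ sweeps. Part (ii) follows from (6.12), the strong Markov property, and the fact that total variation distance to $\Pi$ never increases. ∎

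### Proof of Theorem 3.3

The level is at most $y+o(1)$, and Lemma 2(i) shows that the total mass of $W$ is at least $e^{-n\min_{[0,y]}\Phi-o(n)}$. Lemma 2(ii) and (iii) then give the first assertion.

If $\Gamma=0$, then $\Phi$ is strictly decreasing. Its only minimizer on $[0,y]$ is $y$, so (a) holds. If $\Gamma>0$, take $y$ to be a peak. The minimizers on $[0,y]$ are then bounded away from $y$, so (a) fails.

Thus (a) is equivalent to $\Gamma=0$. This condition implies (b) by Theorem 3.2. Clearly (b) implies (c), and (c) implies $\Gamma=0$ by Theorem 3.1. ∎

### Proof of Proposition 3.4

By Lemma 2(i), the initial law has $W$-density at most $e^{n\Phi(0)+o(n)}$, and every step preserves this bound. On its way to $S$, the chain visits a level within $o(1)$ of a maximizer of $\Phi$. By Lemma 2(ii), those states have $W$-measure at most $e^{-n\max\Phi+o(n)}$. A union bound over steps completes the proof. ∎
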